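# How the Graph Selects Robust Models in Decentralized Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract—** Decentralized adversarial training has been observed to produce more robust models than centralized training, with a much wider gap than on clean data. This work identifies a mechanism for this effect and proves that it can decide robustness completely. Adversarial risks have kinks where several attacks tie. The agents oscillate across these kinks, and the oscillation moves the network along the set of minimizers. We characterize this motion for small step sizes on every strongly connected graph, extending the slow-manifold theory of stochastic gradient descent to nonsmooth risks. For smooth risks with common minimizers, the limit depends on the combination matrix $A$ only through its Perron vector. At kinks it depends on the whole matrix. With large batches and symmetric attacks, the network descends an explicit second objective, whose kernel is $A(I+A)^{-1}$ for diffusion and $(I+A)^{-1}$ for consensus. We use this objective to prove recovery of sparse robust classifiers. We also construct logistic problems on which every agent attains the Bayes error under attack, while centralized training with the same data, initialization, step size and batch size reaches robust test error one.

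**Index Terms—** Adversarial training, diffusion learning, implicit bias, nonsmooth optimization, robust overfitting.

## I. Introduction

Adversarial training defends a model by fitting it to worst-case perturbations of its data [2]. In overparameterized problems, the resulting risk has many minimizers. They need not be equally robust on new inputs, and prolonged training can reduce test robustness [3]. It therefore matters which minimizer an algorithm selects.

Cao, Rizk, Vlaski and Sayed [1] extended adversarial training to graphs and proved convergence of its diffusion and consensus versions. In their CIFAR10 experiments, the decentralized methods outperformed centralized training by up to roughly ten percentage points under attack, compared with about one point in clean training. They suggested that the topology itself contributes to robustness. Convergence bounds cannot establish this, since they do not distinguish between minimizers.

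Later work relates decentralization to flatness through Hessian-based expansions [4]–[6]. The adversarial analysis in [4] assumes that the optimal perturbation is unique and leaves the nonunique case open. The generalization bound in [7] does not depend on the graph. Olshevsky [8] showed that the graph can affect the optimization error on nonsmooth problems, but did not study the selection of minimizers.

Selection is well understood for smooth risks. With step size $\mu$, stochastic gradient descent moves along a manifold of minimizers over $\mu^{-2}$ iterations [9], [10]. Local SGD amplifies this drift when averaging occurs only once in order $1/\mu$ steps [11]. The closest nonsmooth result is due to Arora, Li and Panigrahi [12]. They show that slightly perturbed gradient descent on the square root of a smooth loss oscillates with period two and reduces the top Hessian eigenvalue. They identify a unique flow for one agent and one kink of Euclidean type. We allow general ties, sampling noise and networks, at the cost of a set-valued drift. Other single-agent studies concern normalized gradient descent [13], oscillation compensation [14], and sliding along a kink on the shorter time scale $1/\mu$ [15].

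This work makes three contributions.

(1) We prove a limit theorem for diffusion, consensus and centralized training near a manifold of nonsmooth minimizers (Theorem 1). It allows directed graphs and heterogeneous data and attacks. To our knowledge, it is new even for one agent.

(2) We compute the drift for large batches and symmetric attacks (Theorem 2). Centralized training penalizes the average of the gradients induced by the attacks. A graph penalizes them agent by agent, and the penalty can be of order $K$ times stronger for $K$ agents.

(3) We prove that this difference changes robust generalization. Decentralized training recovers a sparse robust classifier under a null-space condition (Theorem 3). On an explicit family of problems, its robust test error is the Bayes error, which can be arbitrarily small, while that of centralized training is one (Theorem 4).

## II. Foundations and Approach

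### A. Problem formulation

Let $\xi$ denote the data drawn by the $K$ agents in one iteration. Let $\delta\in\Delta_k$ list the perturbations applied at agent $k$, and let $Q_k(w;\delta,\xi)$ be its mini-batch loss at $w\in\mathbb R^M$. Define
$$f_k(w;\xi)=\max_{\delta\in\Delta_k}Q_k(w;\delta,\xi),\qquad J_k=\mathbb E f_k,\qquad J=\sum_k\pi_kJ_k. \tag{1}$$
The set $\Delta_k$ may be a product of norm balls, a subset containing the maximizers in use, or a finite list of smooth branches of local maximizers.

### B. Algorithms and assumptions

**Assumption 1 (Strongly connected graph).** The matrix $A=[a_{\ell k}]$ is nonnegative, left-stochastic and primitive. Its Perron vector $\pi$ satisfies $A\pi=\pi$ and $\mathbf 1^{\sf T}\pi=1$. □

Matrices of size $K\times K$ act blockwise on $W_n=\mathrm{col}\{w_{k,n}\}$. The algorithms of [1] are
$$W_{n+1}=A^{\sf T}W_n-\mu A_2^{\sf T}\,\mathrm{col}\{\nabla Q_k(w_{k,n};\delta_{k,n},\xi_n)\}, \tag{2}$$
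where $\delta_{k,n}$ maximizes $Q_k(w_{k,n};\cdot,\xi_n)$. Ties may be broken by any measurable rule that does not use future data. Diffusion has $A_2=A$, and consensus has $A_2=I$. Centralized training has $A=A_2=\pi\mathbf 1^{\sf T}$. The centroid is $w_{c,n}=\sum_k\pi_kw_{k,n}$.

**Assumption 2 (Smooth branches).** The sets $\Delta_k$ and the range of $\xi$ are compact metric spaces. On an open parameter domain, $Q_k$ and all its derivatives in $w$ are jointly continuous. The $\xi_n$ are iid with law $\mathcal D_\mu$, which converges weakly to $\mathcal D$ as $\mu\to0$. The risks $J_k$ do not depend on $\mu$. □

For finite datasets, take $\xi$ to be the vector of sample frequencies in the batches. A fixed batch size $B$ gives $\mathcal D_\mu=\mathcal D$. If $B\to\infty$, however slowly, then $\mathcal D$ is a point mass.

**Assumption 3 (Manifold of nonsmooth minimizers).** There are smooth embedded submanifolds $\Gamma\subset\mathcal M$ with the following properties, where $\Pi$ is the nearest-point projection onto $\mathcal M$.

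(a) For $w\in\mathcal M$, the value $Q_k(w;\delta,\xi)$ does not depend on $\delta$.

(b) Near each point of $\Gamma$, $J(w)-J(\Pi(w))\ge\nu\,\mathrm{dist}(w,\mathcal M)$ for some $\nu>0$.

(c) Each $\theta\in\Gamma$ is a local minimizer of $J|_{\mathcal M}$, and the Hessian of $J|_{\mathcal M}$ at $\theta$ has kernel $T_\theta\Gamma$. □

The risk thus grows linearly away from $\mathcal M$ and quadratically away from $\Gamma$ within $\mathcal M$. This is a form of partial smoothness [16]. The smooth setting is the case in which $\mathcal M$ is open and each $\Delta_k$ is a singleton. We write $P_{\mathcal M},P_\Gamma$ for the tangent projectors and $\nabla_{\mathcal M},\nabla_\Gamma$ for the Riemannian gradients.

## III. Analysis in General Nonsmooth Environments

We first introduce a map that records the position of the network along $\Gamma$. Its construction is given in Appendix A.

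**Lemma 1 (Slow coordinate).** There is a smooth map $\Phi$ from a neighborhood of $\Gamma$ to $\Gamma$ such that $\Phi=\Phi\circ\Pi$ and, for $\theta\in\Gamma$ and $m\in\mathcal M$ in this neighborhood,
$$\Phi(\theta)=\theta,\qquad D\Phi(\theta)=P_\Gamma,\qquad D\Phi(m)\nabla_{\mathcal M}J(m)=0.$$
□

Fix $m\in\mathcal M$ and write the local models as $w_k=m+\mu z_k$, with $Z=\mathrm{col}\{z_k\}$. Put
$$q_k=\nabla Q_k(m;\delta_k,\xi),\qquad H_k=\nabla^2Q_k(m;\delta_k,\xi),\qquad q=\mathrm{col}\{q_k\},$$
$$\bar q=\sum_k\pi_kq_k,\qquad z_c=\sum_k\pi_kz_k,\qquad s(m,\xi)=P_{\mathcal M}\bar q.$$
By Assumption 3(a), $s$ does not depend on the attacks, and its mean is $\nabla_{\mathcal M}J(m)$. Define
$$\Psi(m,Z,\delta,\xi)=A^{\sf T}Z-A_2^{\sf T}q+\mathbf 1\otimes s, \tag{3}$$
$$G(m,Z,\delta,\xi)=-D\Phi(m)\sum_k\pi_kH_kz_k+D^2\Phi(m)\big[\bar q,\tfrac12\bar q-z_c\big]. \tag{4}$$
The map $\Psi$ describes one step of the fast oscillation. The vector $G$ is the drift that this step produces.

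**Definition 1 (Stationary oscillation).** A law $\rho$ of $(Z,\delta,\xi)$ with $\mathbb E\|Z\|^2<\infty$ is stationary at $\theta\in\Gamma$ if:

1. $z_c$ is normal to $\mathcal M$ at $\theta$;
2. each $\delta_k$ maximizes $\nabla Q_k(\theta;\cdot,\xi)^{\sf T}z_k$ over $\Delta_k$;
3. $\Psi(\theta,Z,\delta,\xi)$ has the same law as $Z$;
4. $\xi$ has law $\mathcal D$ and is independent of $Z$.

Let $\mathcal B(\theta)$ be the set of means $\mathbb E_\rho G(\theta,Z,\delta,\xi)$ over these laws. □

Fix $T>0$, a compact set $\mathcal C\subset\Gamma$, and a sufficiently small $r_0>0$. Let $\sigma$ be the first $n$ at which $n\mu^2\ge T$, or $\Phi(w_{c,n})\notin\mathcal C$, or $\|w_{c,n}-\Phi(w_{c,n})\|>r_0$. Let $\theta^\mu(t)$ linearly interpolate $w_{c,n\wedge\sigma}$ at the times $t=n\mu^2$, and put $\tau^\mu=\mu^2\sigma\wedge T$. The next result is proved in Appendix B.

**Theorem 1 (Slow dynamics of adversarial training).** Let Assumptions 1–3 hold. Suppose the initial models are deterministic, $\|w_{k,0}-w_{c,0}\|=O(\mu)$, and $w_{c,0}$ tends to a point $\theta_0$ in the relative interior of $\mathcal C$.

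Then $(\theta^\mu,\tau^\mu)$ is tight as $\mu\to0$. Every weak limit $(\theta,\tau)$ has $\theta(t)\in\mathcal C$ and satisfies
$$\theta(t)=\theta_0+\int_0^{t\wedge\tau}b(t')\,dt'+N(t),\qquad b(t)\in\mathcal B(\theta(t))\ \text{ for a.e. }t<\tau. \tag{5}$$
Here $N$ is a continuous martingale with quadratic variation $\int_0^{t\wedge\tau}\Sigma(\theta(t'))dt'$, where $\Sigma(\theta)=\mathrm{Cov}_{\mathcal D}(P_\Gamma s(\theta,\xi))$. If $\tau<T$, then $\theta(\tau)$ lies on the relative boundary of $\mathcal C$. □

When the stationary law is unique, (5) is a stochastic differential equation. Its noise depends on the graph only through $\pi$. In the smooth case with common minimizers, the same is true of its drift (Appendix C).

**Corollary 1 (No topology effect without kinks).** Suppose also that $\mathcal M$ is open, each $\Delta_k$ is a singleton, and $\nabla J_k=0$ on $\Gamma$ for all $k$. Then the drift in (5) is $\frac12\mathbb E_{\mathcal D}D^2\Phi(\theta)[s,s]$ for all three strategies and every $A$ with Perron vector $\pi$. □

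This is the single-agent limit of [9], [10]. Without a kink, an $O(\mu)$ disagreement changes the gradients by $O(\mu)$. At a kink, it decides which attack each agent faces, and so changes them by order one.

## IV. Analysis in Large-Batch Environments

In this section, $\mathcal D$ is a point mass, $A$ is symmetric, and $A_2\succeq0$. The last condition is automatic for consensus and centralized training. For diffusion, it holds if all $a_{kk}\ge1/2$. We omit $\xi$ from the notation.

### A. General ties

The following lemma, proved in Appendix D, expresses the drift through the first-order excess loss that the agents see at their own models.

**Lemma 2 (Strength of the regularization).** Under Assumptions 1–3, $\Sigma=0$. If $\rho$ is stationary at $\theta$, then
$$\mathbb E_\rho G=-\nabla_\Gamma E_\rho(\theta),\qquad E_\rho(w)=\frac1K\sum_k\mathbb E_\rho\big[\nabla Q_k(w;\delta_k)^{\sf T}z_k\big], \tag{6}$$
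where $\rho$ is held fixed in the differentiation. For centralized training, $E_\rho(\theta)=\frac12\mathbb E_\rho\|\bar q\|^2$. If the sets $S_k=\nabla Q_k(\theta;\Delta_k)$ satisfy $-S_k\subset\kappa_0\,\mathrm{conv}\,S_k$ for some $\kappa_0>0$, then for every strategy
$$E_\rho(\theta)\ge\frac1{2\kappa_0K}\,\mathbb E_\rho\big[q^{\sf T}A_2q\big]. \tag{7}$$
□

If the gradients of different agents are orthogonal, the centralized value is $\mathbb E\|q\|^2/(2K^2)$. If $A_2\succeq aI$, bound (7) gives at least $a\,\mathbb E\|q\|^2/(2\kappa_0K)$. The graph therefore avoids a factor $1/K$, even for asymmetric ties.

### B. Symmetric attacks

**Assumption 4 (Private symmetric attacks).** There are smooth vector-valued maps $v_k$ such that $v=\mathrm{col}\{v_k\}$ has a surjective Jacobian on $\mathcal M=\{v=0\}$, and
$$\nabla Q_k(\theta;\delta)=Dv_k(\theta)^{\sf T}u_k(\delta)\qquad(\theta\in\Gamma).$$
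The maps $u_k$ are continuous, and their ranges $U_k$ satisfy $U_k=-U_k$. □

This structure arises for classifiers that are affine on each attack ball, such as ReLU networks whose activation patterns are constant there. Suppose agent $k$ samples finitely many inputs $x_i$ of its own, with probabilities $p_i>0$. The label of $x_i$ is $+1$ with probability $\eta_i\in(0,1)$, and $-1$ otherwise. On the agent's $\ell_p$ ball, let the score be
$$F(w;x_i+\delta)=r_i(w)+v_i(w)^{\sf T}\delta,$$
with smooth $r_i$ and $v_i$. The map $v_k$ stacks the $v_i$ of agent $k$.

Use the logistic loss. Attack $(x_i,y)$ by $-y\delta_i$, where $\delta_i$ is an extreme point of the ball that maximizes $v_i^{\sf T}\delta$. This is the exact attack, and it agrees with the fast gradient methods in [1]. Appendix E verifies the assumptions.

**Lemma 3 (Locally affine classifiers).** Suppose $Dv$ is surjective on $\mathcal M=\{v=0\}$ and $r|_{\mathcal M}$ has constant rank. If
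$$\Gamma=\Big\{w:\ v(w)=0,\ \ r_i(w)=\log\frac{\eta_i}{1-\eta_i}\ \text{ for all }i\Big\}$$
is nonempty, then it consists of global minimizers of $J$, and Assumptions 2–4 hold as $B\to\infty$. □

Introduce the matrix
$$\Omega=A_2(I+A)^{-1}=\begin{cases}A(I+A)^{-1}&\text{for diffusion,}\\ (I+A)^{-1}&\text{for consensus,}\\ \mathbf 1\mathbf 1^{\sf T}/(2K)&\text{for centralized training.}\end{cases}$$
For $u\in\prod_kU_k$ and $q_k=Dv_k(w)^{\sf T}u_k$, define
$$R(w;u)=\frac1{2K}\sum_{k,\ell}\Omega_{k\ell}\,q_k^{\sf T}q_\ell. \tag{8}$$
Let $\mathcal U(w)$ be the set of $u$ for which
$$u_k\in\operatorname*{argmax}_{u'\in U_k}\ u'^{\sf T}Dv_k(w)(\Omega q)_k\qquad\text{for every }k. \tag{9}$$
Condition (9) is the first-order condition for maximizing the convex function $R(w;\cdot)$ over $\prod_k\mathrm{conv}\,U_k$. The next theorem is proved in Appendix F.

**Theorem 2 (The implicit objective of the network).** In the setting of this section, let the hypotheses of Theorem 1 and Assumption 4 hold. Suppose that either

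(i) $K\ge2$ and $A_2\succ0$; or

(ii) $P_\Gamma(\nabla^2v^i\,\nabla v^j-\nabla^2v^j\,\nabla v^i)=0$ on $\Gamma$ for all scalar components $v^i,v^j$ of $v$.

Then every limit path satisfies, for almost every $t<\tau$,
$$\dot\theta\in-\mathrm{conv}\{\nabla_\Gamma R(\theta;u):\ u\in\mathcal U(\theta)\}. \tag{10}$$
□

Once the adversarial risk has been minimized, the learner and the attacker thus play a second game, with payoff $R$. For centralized training, $R=\frac14\|\bar q\|^2$. A parameter used by only one agent is then almost free, because its gradient is divided by $K$ before it is squared. For diffusion with $a_{kk}\ge2/3$, the eigenvalues of $\Omega$ lie in $[1/4,1/2]$, so
$$\frac1{8K}\sum_k\|q_k\|^2\le R\le\frac1{4K}\sum_k\|q_k\|^2.$$
These bounds do not involve the spectral gap. The contrast resembles that between full-batch and single-sample sharpness-aware minimization [17], although here all methods use the same batches.

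In the special case of scalar $v_k$ with mutually orthogonal gradients and $U_k=\{\pm1\}$, relation (10) is the gradient flow of $\frac1{2K}\sum_k\Omega_{kk}\|\nabla v_k\|^2$. Diffusion has $\Omega_{kk}\ge a_{kk}/2$, compared with $1/(2K)$ for centralized training.

## V. Robust Generalization

### A. Recovery of a sparse robust classifier

Let agent $k$ hold one scalar input $x_k$, with attack radius $\epsilon_k$. Consider the diagonal network
$$F(w;x)=\psi(x)^{\sf T}\beta,\qquad\beta=w\odot w,\qquad w>0,$$
where $\odot$ is the entrywise product and the fixed feature map $\psi$ is affine on each attack interval. Labels follow the logistic model of a teacher $\beta^\star\ge0$. The teacher is robust in the sense that $\psi'(x_k)^{\sf T}\beta^\star=0$.

Let $\mathcal L$ be the affine space of all $\beta$ whose scores and slopes match those of $\beta^\star$ at every $x_k$. Then $\Gamma=\{w>0:w\odot w\in\mathcal L\}$. Let $X$ be the matrix with rows $2\epsilon_k\eta_k(1-\eta_k)\psi'(x_k)^{\sf T}$, which we assume to be linearly independent. Denote its columns by $X_j$. The following result is proved in Appendix G.

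**Theorem 3 (Robust recovery over graphs).** Let $A$ be symmetric and satisfy Assumption 1, and let $\Omega\succ0$ have condition number $\kappa$. Suppose every nonnegative $\beta\in\mathcal L\setminus\{\beta^\star\}$ satisfies
$$\sum_j\|X_j\|^2(\beta_j-\beta_j^\star)_+>\kappa\sum_j\|X_j\|^2(\beta_j^\star-\beta_j)_+. \tag{11}$$
Start all agents at any $\theta_0\in\Gamma$. There are $C,c>0$ such that, for all $T,e>0$, the probability that
$$\|w_{k,n}\odot w_{k,n}-\beta^\star\|\le C\exp(-c\mu^2n)+e\qquad\text{for all }k\text{ and }n\le T/\mu^2$$
tends to one as $\mu\to0$ and $B\to\infty$. □

Condition (11) is a null-space property. For example, suppose the features come in opposite pairs, $\beta^\star$ uses one member of each pair in a set $S$, and the norms $\|X_j\|$ agree up to a constant factor. Let $g$ be the vector of within-pair differences of $\beta-\beta^\star$. The negative parts of $\beta-\beta^\star$ sum to at most $\|g_S\|_1$, and its positive parts sum to at least $\|g_{S^c}\|_1$. Moreover, $g$ lies in the kernel of the clean feature matrix. If that matrix is iid Gaussian, the stable null-space property [18, Ch. 9] gives (11) with high probability once $K\ge C_\kappa|S|\log M$.

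### B. Separation from centralized training

Fix $\lambda>1$, $K\ge\lambda+1$, $\epsilon>0$ and $\eta\in(0,1/2)$, and put $L=\log((1-\eta)/\eta)$. Take training points $x_1,\dots,x_K$ and finitely many test points, all more than $5\epsilon$ apart. Each point $x$ has a class $\gamma(x)\in\{\pm1\}$, and its label equals $\gamma(x)$ with probability $1-\eta$.

There are $K+2$ features, with basis vectors $e_a,e_b,e_1,\dots,e_K$. At each of these points, for $|\delta|\le2\epsilon$, set
$$\psi(x+\delta)=\gamma(x)L\Big[e_a+\frac{(2\lambda+1)\delta}{\epsilon}\Big(e_a-e_b-\lambda\sum_k\mathbb 1\{x=x_k\}e_k\Big)\Big]. \tag{12}$$
Feature $a$ predicts the label but is vulnerable. Feature $b$ cancels this vulnerability everywhere, whereas feature $k$ cancels it only near $x_k$. The teacher is $\beta^\star=e_a+e_b$.

The training radii are $\epsilon_k=n_k\epsilon$, where $n_k=1$, except that $n_1=2$ when $K$ is even. The test radius is $\epsilon$. The robust test error is the probability that some admissible perturbation of a test point makes the prediction disagree with its label. Appendix H proves the following.

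**Theorem 4 (The graph can decide robustness).** On problem (12), consider centralized training, together with diffusion or consensus for any symmetric $A$ satisfying Assumption 1 with $\Omega\succ0$ and $\kappa<\lambda$. Start both methods at any $\theta_0\in\Gamma$.

There is $T_0$ such that, for every $T>T_0$, the following statements hold for all $n\in[T_0/\mu^2,T/\mu^2]$, with probability tending to one as $\mu\to0$ and $B\to\infty$.

(a) Every agent of the decentralized network has robust test error $\eta$, the Bayes error.

(b) The centralized model has robust test error $1$.

(c) All these models have clean test error $\eta$, and their adversarial training risks are within $o(1)$ of the global minimum. □

For $\lambda=3$, the theorem covers every connected undirected graph on at least four nodes with symmetric weights and $a_{kk}\ge2/3$. The initial minimizer is arbitrary. If it is not robust, the network makes it robust. If it is robust, centralized training destroys that property with no visible change in training risk.

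## VI. Conclusion

Ties between attacks allow the topology to affect the selection of minimizers at leading order. We characterized this effect, computed it for symmetric attacks, and showed that it can separate optimal robust generalization from complete failure.

The results are asymptotic for a fixed graph, concern training near a manifold of minimizers, and assume exact attacks. We do not claim that the inclusions have unique solutions. Theorem 4 concerns a constructed family and a centralized method that uses every agent's batch at each step. It shows that the advantage suggested in [1] can occur, but it does not determine how much of the CIFAR10 gap is due to this mechanism.

## Appendix A: Proof of Lemma 1

We use the following result; see [19, Thm. 5.1] and [10, Sec. 4]. Let $\tilde J$ be smooth, and let $\Gamma$ be a manifold of its local minimizers on which $\ker\nabla^2\tilde J=T\Gamma$. Then the limit map $\tilde\Phi$ of the gradient flow is defined and smooth near $\Gamma$, with values in $\Gamma$. It satisfies $D\tilde\Phi\,\nabla\tilde J=0$, and $D\tilde\Phi=P_\Gamma$ on $\Gamma$.

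By Assumption 3(c), this applies to $\tilde J=J\circ\Pi+\frac12\mathrm{dist}(\cdot,\mathcal M)^2$. On $\mathcal M$, we have $\nabla\tilde J=\nabla_{\mathcal M}J$ and $D\Pi=P_{\mathcal M}$. Hence $\Phi=\tilde\Phi\circ\Pi$ has the stated properties. ∎

## Appendix B: Proof of Theorem 1

Constants $C,c>0$ do not depend on $\mu$ or $n$. Let $\mathcal F_n$ be the history before $\xi_n$ is drawn, and let $g_{k,n}$ be the gradient used in (2). Put
$$m_n=\Pi(w_{c,n}),\qquad\vartheta_n=\Phi(w_{c,n}),\qquad d_n=\|w_{c,n}-m_n\|,\qquad x_n=d_n/\mu.$$
We work in a compact neighborhood of $\mathcal C$ on which all relevant derivatives are bounded and Assumption 3(b) holds with a single $\nu$. Tracking the projection onto an active manifold follows [20].

### B.1. Network disagreement

The disagreement $W_n-\mathbf 1\otimes w_{c,n}$ is multiplied at each step by $A^{\sf T}-\mathbf 1\pi^{\sf T}$ and receives an input of size $O(\mu)$. The powers of this matrix are summable. Induction therefore gives
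$$\|w_{k,n}-w_{c,n}\|\le C\mu\qquad(n\le\sigma). \tag{13}$$

### B.2. Distance to the kink

Taylor's theorem, optimality of $\delta_{k,n}$ and Assumption 3(a) give
$$g_{k,n}^{\sf T}(w_{k,n}-m_n)\ge f_k(w_{k,n};\xi_n)-f_k(m_n;\xi_n)-C\|w_{k,n}-m_n\|^2.$$
Since $f_k$ is locally Lipschitz, (13) implies, for small $r_0$ and $n<\sigma$,
$$\mathbb E\Big[\sum_k\pi_kg_{k,n}^{\sf T}(w_{c,n}-m_n)\,\Big|\,\mathcal F_n\Big]\ge J(w_{c,n})-J(m_n)-Cd_n^2-C\mu\ge\frac\nu2d_n-C\mu.$$
Also $d_{n+1}\le\|w_{c,n+1}-m_n\|$. Squaring gives
$$\mathbb E[x_{n+1}^2-x_n^2\mid\mathcal F_n]\le-\nu x_n+C.$$
Because $x_{n+1}-x_n\le(x_{n+1}^2-x_n^2)/(2x_n)$, the conditional drift of $x_n$ is at most $-\nu/4$ above a fixed level. Its increments are bounded. As in [21], expanding the exponential gives $\alpha>0$ and $\chi<1$ such that
$$\mathbb E[e^{\alpha x_{n+1}}\mid\mathcal F_n]\le\chi e^{\alpha x_n}+C\qquad\text{on }\{n<\sigma\}.$$
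Consequently $\mathbb E[e^{\alpha x_n};n\le\sigma]\le\chi^ne^{\alpha x_0}+C$.

Since $x_0=o(1/\mu)$, the first term is at most one after $o(1/\mu)$ steps. During those steps the centroid moves by $o(1)$, so we may discard them. We then have
$$\sup_n\mathbb E[e^{\alpha x_n};\,n\le\sigma]\le C. \tag{14}$$
A union bound gives $\max_{n\le\sigma}x_n\le C\log(1/\mu)$ with probability tending to one.

### B.3. Distance to the minimizers

Let $V=J\circ\Pi-J\circ\Phi$ and $V_n=V(w_{c,n})$. The function $J\circ\Phi$ is locally constant. By Assumption 3(c),
$$c\|m_n-\vartheta_n\|^2\le V_n\le C\|\nabla_{\mathcal M}J(m_n)\|^2.$$
For $n<\sigma$, Taylor expansion gives
$$\begin{aligned}V_{n+1}&=V_n-\mu\nabla_{\mathcal M}J(m_n)^{\sf T}s(m_n,\xi_n)+O(\mu^2(1+x_n))\\&\le(1-c\mu)V_n+\mu\varepsilon_n+C\mu^2(1+x_n),\end{aligned}$$
where the $\varepsilon_n$ are bounded martingale differences. Set $\varepsilon_n=0$ for $n\ge\sigma$. By Azuma's inequality, $\mu\sum_{j<n}(1-c\mu)^{n-1-j}\varepsilon_j$ exceeds $\mu^{1/3}$ with probability at most $\exp(-c\mu^{-1/3})$.

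Iterating and taking a union bound, we obtain
$$\max_{n\le\sigma}V_n\le V_0+\mu^{1/3}+C\mu\log(1/\mu)$$
with probability tending to one. Since $V_0\to0$,
$$\max_{n\le\sigma}\|w_{c,n}-\vartheta_n\|\to0\quad\text{in probability}. \tag{15}$$

### B.4. The fast and slow recursions

Let $Z_n=(W_n-\mathbf 1\otimes m_n)/\mu$. By (13) and (14), every moment of $\|Z_n\|\mathbb 1\{n\le\sigma\}$ is uniformly bounded. Evaluate $q_k$ and $H_k$ at $(m_n,\delta_{k,n},\xi_n)$. Then
$$g_{k,n}=q_k+\mu H_kz_{k,n}+O(\mu^2\|Z_n\|^2),$$
$$m_{n+1}-m_n=-\mu s(m_n,\xi_n)+O(\mu^2(1+\|Z_n\|)).$$
Substitution into (2) yields
$$Z_{n+1}=\Psi(m_n,Z_n,\delta_n,\xi_n)+O(\mu(1+\|Z_n\|)). \tag{16}$$
Next, expand $\Phi(w_{c,n+1})$ to second order about $w_{c,n}=m_n+\mu z_{c,n}$, and expand its derivatives about $m_n$. Since $\Phi=\Phi\circ\Pi$, we have $D\Phi(m_n)\bar q=D\Phi(m_n)s$. Thus
$$\vartheta_{n+1}-\vartheta_n=-\mu D\Phi(m_n)s(m_n,\xi_n)+\mu^2G(m_n,Z_n,\delta_n,\xi_n)+O(\mu^3(1+\|Z_n\|^2)). \tag{17}$$
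By Lemma 1, the first term is exactly a martingale difference, whichever attacks are chosen.

Finally, uniformly in $\delta$,
$$Q_k(m_n+\mu z;\delta,\xi)=f_k(m_n;\xi)+\mu\nabla Q_k(m_n;\delta,\xi)^{\sf T}z+O(\mu^2\|z\|^2).$$
Optimality of $\delta_{k,n}$ therefore gives
$$0\le\max_\delta\nabla Q_k(m_n;\delta,\xi_n)^{\sf T}z_{k,n}-q_k^{\sf T}z_{k,n}\le C\mu\|Z_n\|^2. \tag{18}$$

### B.5. Passage to the limit

We use the occupation-measure method of [22]. Sum (17) up to $n\wedge\sigma$ and interpolate. The accumulated remainder has expectation $O(\mu)$.

The martingale part $N^\mu$ has increments of size $O(\mu)$. Hence $\mathbb E\|N^\mu(t)-N^\mu(t')\|^4\le C|t-t'|^2$, and $N^\mu$ is tight. The drift part has a derivative that is bounded in $L^2(dt\times d\mathbb P)$, so it is also tight. Together with (15), this proves tightness of $\theta^\mu$. By (15), stopping before time $T$ is caused by an exit from $\mathcal C$ except on an event of vanishing probability. This gives the assertion about $\theta(\tau)$.

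Let $\Lambda^\mu$ be the random measure that assigns time measure $dt$ to $(Z_n,\delta_n,\xi_n)$ on $[n\mu^2,(n+1)\mu^2)\cap[0,T]$, for $n<\sigma$. These measures are tight by (14). Pass to a subsequence along which $(\theta^\mu,\tau^\mu,N^\mu,\Lambda^\mu)$ converges jointly in law. The limiting measure disintegrates as $\mathbb 1\{t<\tau\}\,dt\,\rho_t$.

Let $h$ be continuous with polynomial growth in $Z$. Truncation, the moment bounds and (15) give the joint convergence
$$\mu^2\sum_{n<\sigma\wedge t/\mu^2}h(m_n,Z_n,\delta_n,\xi_n)\ \Longrightarrow\ \int_0^{t\wedge\tau}\!\!\int h(\theta(t'),\cdot)\,d\rho_{t'}\,dt'. \tag{19}$$
The left side tends to zero in probability for each of the following choices of $h$.

1. The function $\|P_{\mathcal M}(m)z_c\|^2$, which vanishes by construction.
2. The nonnegative gap in (18).
3. The function $\phi(\Psi)-\phi(Z)$, for bounded Lipschitz $\phi$. The sum telescopes by (16).
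4. The function $\phi(Z)(\varphi(\xi)-\mathbb E_{\mathcal D}\varphi)$, for continuous $\varphi$. The sum is a martingale of variance $O(\mu^2)$, plus a term that vanishes because $\mathcal D_\mu\to\mathcal D$.

Take countable determining families of $\phi$ and $\varphi$, and rational $t$. It follows that, almost surely, $\rho_t$ is stationary at $\theta(t)$ for almost every $t<\tau$. Its second moment is finite by (14). Taking $h=G$ in (19) identifies the drift in (5).

The predictable covariation of $N^\mu$ is the stopped sum of
$$\mu^2D\Phi(m_n)\,\mathrm{Cov}_{\mathcal D_\mu}(s(m_n,\xi))\,D\Phi(m_n)^{\sf T}.$$
It converges to $\int_0^{t\wedge\tau}\Sigma(\theta(t'))dt'$. The fourth-moment bound allows the martingale identities for $N^\mu$ and its compensated square to pass to the limit, in the filtration generated by the limiting processes. ∎

## Appendix C: Proof of Corollary 1

Here $z_c=0$ and $\bar q=s$, while $q_k$ and $H_k$ depend only on $\xi$. Since $\mathbb Eq_k=0$, stationarity gives $\mathbb EZ=A^{\sf T}\mathbb EZ$. The blocks of $\mathbb EZ$ are therefore equal, and they vanish because $z_c=0$. Independence gives $\mathbb E[H_kz_k]=0$. Substitution into (4) completes the proof. ∎

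## Appendix D: Proof of Lemma 2

Since $\mathcal D$ is a point mass, $s=\nabla_{\mathcal M}J=0$ on $\Gamma$. Hence $\Sigma=0$.

Draw $(Z^0,\delta^0)$ from $\rho$, and denote the corresponding gradients by $q^0$. Set $Z^1=AZ^0-A_2q^0$. Draw $\delta^1$ from the conditional law under $\rho$ given $Z=Z^1$, and set $Z^2=AZ^1-A_2q^1$. Then $(Z^1,\delta^1,Z^2)$ and $(Z^0,\delta^0,Z^1)$ have the same law.

Because $z_c^1=z_c^0-\bar q^0$, the second term of (4) equals
$$\tfrac12D^2\Phi[z_c^1,z_c^1]-\tfrac12D^2\Phi[z_c^0,z_c^0],$$
which has mean zero. This proves (6). In centralized training all blocks of $Z$ agree, and $\mathbb E\|z_c^1\|^2=\mathbb E\|z_c^0\|^2$ gives $E_\rho(\theta)=\frac12\mathbb E\|\bar q\|^2$.

For (7), define $\langle Z,Z'\rangle_*=Z^{\sf T}A_2^\dagger Z'$, where $\dagger$ denotes the pseudoinverse. Each $Z^i$ lies in the range of $A_2$, by stationarity. Multiplication by $A$ is self-adjoint and nonexpansive for this inner product. Taking mean squared norms in $AZ^0=Z^1+A_2q^0$ therefore gives
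$$-\mathbb E[q^{0\sf T}Z^1]\ge\tfrac12\mathbb E[q^{0\sf T}A_2q^0].$$
Since $-q_k^0\in\kappa_0\,\mathrm{conv}\,S_k$ and $q_k^1$ maximizes the inner product with $z_k^1$ over $S_k$, we also have $-q^{0\sf T}Z^1\le\kappa_0\,q^{1\sf T}Z^1$. These two inequalities give (7). ∎

## Appendix E: Proof of Lemma 3

Put $\ell(t)=\log(1+e^{-t})$, and let $\xi_{i,y}$ be the batch frequency of $(x_i,y)$. Then
$$Q_k=\sum_{i,y}\xi_{i,y}\,\ell(yr_i-v_i^{\sf T}\delta_i),$$
where $i$ runs over the inputs of agent $k$. Maximization replaces $v_i^{\sf T}\delta_i$ by $\epsilon_k$ times the dual norm of $v_i$. Thus $f_k$ is linear in $\xi$, and Assumptions 2 and 3(a) hold.

Let $J_0(r)$ be the clean risk. It has a positive definite Hessian and is minimized at $r_i=\log(\eta_i/(1-\eta_i))$. We have $J\ge J_0\circ r$, with equality on $\mathcal M$. This gives global optimality, and the constant-rank theorem gives Assumption 3(c).

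Near a point of $\Gamma$, the inequality $\ell'<0$ and surjectivity of $Dv$ give
$$J(w)\ge J_0(r(w))+c\,\mathrm{dist}(w,\mathcal M).$$
The gradient of $J_0\circ r$ vanishes on $\Gamma$. Hence $J_0(r(w))-J_0(r(\Pi(w)))=o(\mathrm{dist}(w,\mathcal M))$ as $w$ approaches that point, which proves 3(b).

Finally, evaluate $\nabla Q_k$ on $\Gamma$ at the mean of $\xi$. The coefficient of $\nabla r_i$ is zero, and that of $Dv_i^{\sf T}$ is $2p_i\eta_i(1-\eta_i)\delta_i$. The extreme points of an $\ell_p$ ball form a compact symmetric set, so Assumption 4 holds. ∎

## Appendix F: Proof of Theorem 2

We keep the notation of Appendix D. The first step is a multiplier argument in the spirit of Zames and Falb [23]. Its conclusion is related to the period-two theorem for symmetric threshold networks [24].

### F.1. The disagreement alternates

Since $-q_k^0\in S_k$, optimality of $q_k^1$ gives
$$(q_k^0+q_k^1)^{\sf T}z_k^1\ge0\qquad\text{for every }k. \tag{20}$$
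Put $Y^i=Z^i+Z^{i+1}$. Stationarity gives $\mathbb E\langle Z^2,Z^1\rangle_*=\mathbb E\langle Z^0,Z^1\rangle_*$. Therefore
$$\begin{aligned}\mathbb E[(q^0+q^1)^{\sf T}Z^1]&=\mathbb E\langle AZ^0-Z^1+AZ^1-Z^2,\,Z^1\rangle_*\\&=-\mathbb E\langle(I-A)Y^0,Z^1\rangle_*\\&=-\tfrac12\mathbb E\langle(I-A)Y^0,Y^0\rangle_*\le0.\end{aligned} \tag{21}$$
By (20), both sides vanish. On the range of $A_2$, the last quadratic form is zero only at vectors with equal blocks. Hence $Y^i=\mathbf 1\otimes y^i$ for $i=0,1$, and equality holds in (20), almost surely.

It follows that $(I+A)Z^0=Y^0+A_2q^0$, so
$$Z^0=\Omega q^0+\tfrac12\mathbf 1\otimes y^0,\qquad Z^0-Z^1=2\Omega q^0. \tag{22}$$
By equality in (20) and symmetry of $S_k$, the vector $q_k^0$ maximizes the inner product with $-z_k^1$. It also maximizes the inner product with $z_k^0$, and hence with their sum $2(\Omega q^0)_k$. Thus the attack coefficients $u^0$ belong to $\mathcal U(\theta)$.

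### F.2. The drift

Differentiating the identity in Assumption 4 along $\Gamma$ shows that $P_\Gamma H_k=P_\Gamma\nabla^2(u_k^{\sf T}v_k)$. Substituting (22) into (6) gives
$$\mathbb E_\rho G=-\mathbb E\,\nabla_\Gamma R(\theta;u^0)-\frac1{2K}P_\Gamma\,\mathbb E\big[\nabla^2(u^{0\sf T}v)\,y^0\big]. \tag{23}$$
Since $\mathcal U(\theta)$ is compact, the first term lies in the set in (10). It remains to show that the second term is zero.

In case (i), $A_2(q^0+q^1)=Y^0-Y^1$ has equal blocks, and therefore so does $q^0+q^1$. The common block lies in the ranges of both $Dv_1^{\sf T}$ and $Dv_2^{\sf T}$. It is zero because $Dv$ is surjective. Thus $u^1=-u^0$ and $y^1=y^0$. By stationarity, the last expectation in (23) equals its own negative.

In case (ii), write the normal vector $z_c^i$ as $Dv^{\sf T}p^i$. Then $u^0=K(p^0-p^1)$ and $y^0=Dv^{\sf T}(p^0+p^1)$. By stationarity, the matrix
$$\Xi=\mathbb E[(p^0-p^1)(p^0+p^1)^{\sf T}]$$
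is antisymmetric. The second term of (23) is $-\frac12\sum_{i,j}\Xi_{ij}P_\Gamma\nabla^2v^i\,\nabla v^j$, which vanishes by (ii). ∎

## Appendix G: Proof of Theorem 3

The map $w\mapsto\beta$ is a diffeomorphism of the positive orthant, and scores and slopes are linear in $\beta$. Hence Lemma 3 applies. After rescaling, $v=X\beta$ and $U_k=\{\pm1\}$. Condition (ii) of Theorem 2 holds because the $j$th entry of $\nabla^2v_k\nabla v_\ell$ is $4X_{kj}X_{\ell j}w_j$. For all three strategies,
$$R(w;u)=\frac2K\sum_j\omega_j(u)\beta_j,\qquad\omega_j(u)=(u\odot X_j)^{\sf T}\Omega(u\odot X_j)\ge0.$$
We use the entropy associated with this parameterization, as in the mirror-descent view of [25]:
$$\mathrm{KL}(\beta'\|\beta)=\sum_j\Big(\beta_j'\log\frac{\beta_j'}{\beta_j}-\beta_j'+\beta_j\Big).$$
Normal vectors to $\Gamma$ have the form $w\odot h$ with $h\perp(\mathcal L-\beta^\star)$. Along a solution of (10), we therefore have
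$$\frac d{dt}\log\beta=-\frac8K\bar\omega+2h,\qquad\bar\omega\in\mathrm{conv}\{\omega(u):u\in\mathcal U(\theta)\}.$$
For each nonnegative $\beta'\in\mathcal L$, this yields
$$\frac d{dt}\mathrm{KL}(\beta'\|\beta(t))=-\frac8K\,\bar\omega^{\sf T}(\beta(t)-\beta'). \tag{24}$$

First take $\beta'=\beta(0)>0$. Since $\bar\omega$ is nonnegative and bounded, $\mathrm{KL}(\beta(0)\|\beta(t))\le Ct$. The set
$$\mathcal C=\{w\in\Gamma:\ \mathrm{KL}(\beta(0)\|w\odot w)\le C(T+1)+1\}$$
is compact, and no solution reaches its relative boundary by time $T+1$. Apply Theorem 1 with this set and horizon $T+1$. With probability tending to one, no stopping occurs before time $T$. This argument also covers centralized training.

Now take $\beta'=\beta^\star$. We have
$$\lambda_{\min}(\Omega)\|X_j\|^2\le\bar\omega_j\le\lambda_{\max}(\Omega)\|X_j\|^2.$$
The feasible directions at $\beta^\star$ form a closed polyhedral cone. By homogeneity and compactness, (11) gives $\bar\omega^{\sf T}(\beta-\beta^\star)\ge c\|\beta-\beta^\star\|_1$.

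Thus $\mathrm{KL}(\beta^\star\|\beta(t))$ is nonincreasing. On its initial sublevel set, $\beta$ is bounded, and its coordinates in the support of $\beta^\star$ are bounded away from zero. On that set,
$$c\|\beta-\beta^\star\|^2\le\mathrm{KL}(\beta^\star\|\beta)\le C\|\beta-\beta^\star\|_1.$$
Equation (24) now gives $\|\beta(t)-\beta^\star\|\le Ce^{-ct}$, with constants common to all solutions and independent of $T$. Tightness, the portmanteau theorem and (13) transfer this bound to the agents. ∎

## Appendix H: Proof of Theorem 4

For (12), the manifold $\Gamma$ is the curve
$$\beta_a=1,\qquad\beta_b=1-\zeta,\qquad\beta_k=\zeta/\lambda,\qquad0<\zeta<1.$$
Row $k$ of $X$ is $c_0n_k\gamma(x_k)(e_a-e_b-\lambda e_k)^{\sf T}$ for a constant $c_0>0$. These rows are independent. Put $\zeta_1=2/(2\lambda+1)$. At a test point, the score is
$$F(w;x+\delta)=\gamma(x)L\Big(1+\frac{2\zeta}{\zeta_1}\cdot\frac\delta\epsilon\Big). \tag{25}$$

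*Decentralized training.* The left side of (11) equals $\lambda\zeta c_0^2\sum_kn_k^2$, and the right side equals $\kappa\zeta c_0^2\sum_kn_k^2$. Since $\kappa<\lambda$, Theorem 3 applies. All limit paths therefore satisfy $\zeta(t)\le\zeta_1/4$ after a common finite time. By (25), $\gamma(x)F\ge L/2$ on every test interval.

*Centralized training.* Put $t_k=u_k\gamma(x_k)$ and $S=\sum_kn_kt_k$. The integer $S$ is odd, so $|S|\ge1$. A direct calculation gives
$$q_k^{\sf T}q_\ell=4c_0^2n_kn_\ell t_kt_\ell\big[(2-\zeta)+\lambda\zeta\,\mathbb 1\{k=\ell\}\big].$$
Condition (9) says that $q_k^{\sf T}\sum_\ell q_\ell\ge0$, or equivalently
$$(2-\zeta)t_kS+\lambda\zeta n_k\ge0\qquad\text{for every }k.$$
If the $t_k$ are not all equal, some $k$ has $t_kS\le-1$. This forces $2-\zeta\le2\lambda\zeta$, that is, $\zeta\ge\zeta_1$.

Hence all $t_k$ agree whenever $\zeta<\zeta_1$. In that region,
$$\bar\omega_b=\frac{c_0^2}{2K}\Big(\sum_kn_k\Big)^2,\qquad\bar\omega_k=\frac{c_0^2\lambda^2n_k^2}{2K},$$
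and (24) becomes
$$\frac d{dt}\mathrm{KL}(\beta^\star\|\beta)=\frac{4c_0^2}{K^2}\Big[\Big(\sum_kn_k\Big)^2-\lambda\sum_kn_k^2\Big]\zeta.$$
The bracket equals $K^2-\lambda K$ for odd $K$, and $(K+1)^2-\lambda(K+3)$ for even $K$. Both are positive because $\lambda\le K-1$. Also,
$$\mathrm{KL}(\beta^\star\|\beta)=-\log(1-\zeta)-\zeta+K\zeta/\lambda$$
has a positive bounded derivative on $(0,\zeta_1]$. Thus $\dot\zeta\ge c\zeta$ almost everywhere on $\{\zeta<\zeta_1\}$, and every solution satisfies
$$\zeta(t)\ge\min\{\zeta(0)e^{ct},\zeta_1\}.$$
After a common finite time, (25) gives $\gamma(x)F\le-L$ at $\delta=-\epsilon$, while $\gamma(x)F=L$ at $\delta=0$. The attacker can therefore force either prediction at every test point.

In both cases, the relevant scores are bounded away from zero. Their signs transfer to the iterates by the convergence argument in Appendix G. This proves (a), (b) and the clean error in (c). The statement about training risk follows from (13), (15) and Lemma 3. ∎
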